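# Differentially Private Multi-Objective Submodular Maximization with Near-Optimal Ratio and Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider choosing $k$ elements to maximize the minimum of $d$ monotone submodular functions of sensitivity $\Delta$ under pure $\varepsilon$-differential privacy. The known algorithm has approximation ratio at most $1/d$, and its stated additive error is proportional to $dk$. We obtain the ratio $1-1/e-\alpha$ whenever $d=O(\alpha^2k/\log(1/\alpha))$, and a constant ratio whenever $d\le0.99k$. The additive error is $k\Delta/\varepsilon$ times a polylogarithmic factor. For arbitrary $d$, we obtain the ratio $1-\alpha$ with $O(k\log(d/\alpha))$ elements and the same kind of error. The errors are optimal up to polylogarithmic factors, and the algorithms run in expected polynomial time.

## 1 Introduction

Fair facility location and robust sensor placement ask for one small set that serves several groups or scenarios well. Each group is described by a monotone submodular function $f_i$ on a ground set of $n$ elements. *Multi-objective submodular maximization* (MOSM) seeks a set $S$ of at most $k$ elements that maximizes $F(S)=\min_{i\in[d]}f_i(S)$. When the functions are computed from personal data, the choice of $S$ should also satisfy differential privacy (DP).

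Hou et al. [1] introduced this private problem. For sensitivity $\Delta=O(1)$, their Theorem 1 states that, with probability $1-\eta$,
$$F(S)\ge\big(1-e^{-\lfloor k/d\rfloor/k}\big)F(OPT)-O\Big(\frac{dk}{\varepsilon}\log\frac{nk}{\eta}\Big).$$
This ratio is at most $1/d$. Their Theorem 2 states the ratio $1-\alpha$ with $k\ln(d/\alpha)$ elements, again with error proportional to $dk$.

Both error bounds rest on Lemma 1 of [1]. That lemma analyzes each of $l$ greedy selections with budget $\varepsilon$, although the algorithm gives each selection $\varepsilon/l$. Correcting this multiplies the error by $l$. The corrected bounds are informative only once $F(OPT)$ is of order $k^2\log(n)/\varepsilon$.

Our results are as follows.

- We give DP-Repair, an $\varepsilon$-DP algorithm that returns at most $k$ elements. If $k\ge C_0d\alpha^{-2}\ln(1/\alpha)$ for an absolute constant $C_0$, then with probability $1-\eta$,
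$$F(S)\ge\Big(1-\frac1e-\alpha\Big)F(OPT)-\frac{k\Delta}{\varepsilon}\Big(\frac{\log(nd/\eta)}{\alpha}\Big)^{O(1)}.$$
If we only assume $d\le(1-\nu)k$, the ratio is $\Omega(\nu/\log(1/\nu))$ (Theorem 1).

- We give DP-Union, an $\varepsilon$-DP algorithm for every $d$. It attains the ratio $1-\alpha$ with $O(k\log(d/\alpha))$ elements, and its error depends on $d$ only polylogarithmically (Theorem 2).

The ratio $1-1/e$ cannot be improved in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$ [10]. Section 4.5 shows that the error and the range of $d$ are also nearly optimal.

There are three qualifications. First, the running time is polynomial in expectation; a worst-case polynomial variant has one more factor $k$ in the error. Second, the exponent $O(1)$ is several dozen, so the results are asymptotic and we report no experiments. Third, we measure sensitivity over all subsets, as in [9], whereas [1] defines it over feasible sets. Both applications in [1] have $\Delta=1$ in our sense.

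## 2 Related Work

**Multi-Objective Submodular Maximization:** Krause et al. [2] proved that MOSM is inapproximable for unrestricted $d$. They also introduced the truncation $\min(f_i,c)$, which we use. Without privacy, the ratio $1-1/e-\alpha$ was obtained for constant $d$ by Chekuri et al. [3], for $d=o(k/\log^3k)$ by Udwani [4], and for $k\ge108\,d\alpha^{-3}\log d$ by Spaeh and Miyauchi [5]. The last two works add the elements of large marginal value in advance. We round first and then repair the objectives that fall short, which needs a milder condition on $k$. Our fractional stage combines continuous greedy [11] with multiplicative weights, in the spirit of [4, 12].

**Differentially Private Submodular Optimization:** Gupta et al. [6] and Ghazi et al. [7] obtained error nearly linear in $k$ for one *decomposable* objective, that is, a sum of bounded per-user functions. For one objective of bounded sensitivity, the greedy algorithm of Mitrovic et al. [8] has error $O(k^2\Delta\log(n)/\varepsilon)$ under pure DP and $\tilde O(k^{3/2}\Delta/\varepsilon)$ under approximate DP. Zadicario and Milo [9] extended the latter bound to a knapsack constraint. Truncated objectives are not decomposable, so we need a new selection subroutine.

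That subroutine adapts several known ideas:

- threshold sampling [13];
- Glauber dynamics for submodular models [15], analyzed by a form of path coupling [14];
- propose-test-release [16];
- the protection sets of Feldman et al. [17].

Lemma 1 is a two-sided variant of the bicriterion concentration inequality of Alon et al. [18].

## 3 Preliminaries

**Multi-Objective Submodular Maximization:** Let $|V|=n\ge2$ and $1\le k\le n$. The functions $f_1,\dots,f_d:2^V\to\mathbb R_{\ge0}$ are monotone, submodular and normalized ($f_i(\emptyset)=0$), and are given by value oracles. The set $OPT$ maximizes $F$ among sets of size at most $k$. We write $f(A|B)=f(A\cup B)-f(B)$, and $S\pm v$ for adding or removing an element. We assume exact real arithmetic.

For $x\in[0,1]^V$, the random set $R(x)$ contains each $v$ independently with probability $x_v$. Let $\bar f(x)=\mathbb Ef(R(x))$. The random set $S(a)$ keeps each element of $S$ independently with probability $a$. We use three standard facts about a normalized submodular $f$:

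- $\bar f(ax)\ge a\bar f(x)$ for $a\in[0,1]$;
- a uniform $j$-subset of $B$ has expected value at least $jf(B)/|B|$;
- $f$ can be minimized in strongly polynomial time [20].

**Differential Privacy:** Two datasets are neighbors if they differ in one tuple. An algorithm is $\varepsilon$-DP if passing to a neighbor changes the probability of any event by a factor of at most $e^\varepsilon$. A set function has sensitivity $\Delta$ if passing to a neighbor changes each of its values by at most $\Delta$. Every $f_i$ has sensitivity $\Delta$, and one tuple may affect all of them. Privacy budgets add up under adaptive composition [19].

**Laplace and Exponential Mechanisms [19]:** Adding $\mathrm{Lap}(\Delta/\varepsilon)$ to a query of sensitivity $\Delta$ is $\varepsilon$-DP, and the error exceeds $(\Delta/\varepsilon)\ln(1/\eta)$ with probability $\eta$. Sampling one of $P$ candidates with probability proportional to $\exp(\varepsilon\cdot\text{score}/2\Delta)$ is $\varepsilon$-DP. With probability $1-\eta$, it loses at most $(2\Delta/\varepsilon)\ln(P/\eta)$ in score. Privacy also holds if the candidates carry data-independent prior weights.

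**Lemma 1.** *Let all marginals of $\psi:2^V\to\mathbb R$ lie in $[0,1]$, and let $t\in(0,1]$. Then*
$$\text{(i) }\ \mathbb Ee^{-t\psi(R(x))}\le e^{-t\bar\psi((1-t/2)x)},\qquad\text{(ii) }\ \mathbb Ee^{\psi(R(x))}\le e^{\bar\psi(\min(2x,1))}.$$

*Proof.* For one element with marginal $z\in[0,1]$, we have $1-x(1-e^{-tz})\le e^{-t(1-t/2)xz}$ and $1+x(e^z-1)\le e^{\min(2x,1)z}$. Averaging over one element keeps the other marginals in $[0,1]$. We can therefore apply these inequalities to one element at a time. ∎

**Lemma 2.** *For a normalized submodular $u$, let $u^-(S)=\min_{B\subseteq S}u(B)$. Then $u^-$ is submodular, and for $v\notin S$,*
$$\min\{0,u(v|S)\}\le u^-(v|S)\le u^-(v)=\min\{0,u(v)\}.$$
*Moreover, $\|u_1^--u_2^-\|_\infty\le\|u_1-u_2\|_\infty$.*

*Proof.* Submodularity follows by taking the union and the intersection of two minimizers. Let $B$ be the minimizer for $S+v$. If $v\notin B$, then $u^-(v|S)=0$. Otherwise $u(B)\ge u(B-v)+u(v|S)\ge u^-(S)+u(v|S)$. The other claims are immediate. ∎

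## 4 Algorithms

Section 4.1 builds the selection subroutine. Section 4.2 uses it to compute a fractional solution for any number of objectives. Sections 4.3 and 4.4 round that solution.

### 4.1 The DP-Threshold Algorithm

**Algorithm Description:** The input is a normalized monotone submodular function $Q$. The goal is to find at most $k$ elements of total value nearly $k$, under the following promise.

> **(P)** Every $S$ with $|S|<k$ and $Q(S)<k$ has an element $v$ with $Q(v|S)\ge1$.

Greedy selection pays for privacy $k$ times. We instead release whole batches, using polylogarithmically many exponential mechanisms over *sets*. The difficulty is to sample from these mechanisms efficiently.

Fix $\alpha\le1/10$, and let $L$ be the least positive integer with $\alpha L\ge100\ln(nL)$. Then $1000\le L=O(\alpha^{-1}\log(n/\alpha))$. Table 1 lists the other parameters.

**Table 1.** Parameters of Section 4.1.

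| Symbol | Value | Role |
|---|---|---|
| $w,\ \kappa$ | $L^{-2},\ L^{-4}$ | tolerances |
| $p,\ q,\ \theta$ | $L^{-5},\ L^{-9},\ L^{-13}$ | sampling rates |
| $\lambda,\ \Lambda=\lambda/p$ | $L^3,\ L^8$ | inverse temperatures |
| $K,\ \ell,\ N$ | $L^{10},\ L^{13},\ L^{14}$ | samples per round, window length, rounds |
| $\sigma$ | $\varepsilon L^{-34}$ | permitted sensitivity of $Q$ |
| $\delta$ | $\min\{\sigma,1/2\}e^{-3\Lambda n}$ | sampling error |

The sampler takes three inputs: a normalized monotone submodular $h$ with marginals at most 1, prices $\pi_v\le2$, and a set $E$ called the *hint*. The hint is never released and serves only to speed up sampling. Define
$$G=\{v:h(v|E)\ge\pi_v-w\},\qquad \mathrm{drop}(B,T)=\mathbb E\big[h(B|T)-h(B|T\cup G(\theta))\big],$$
$$u_T(S)=h(S|T)-\sum_{v\in S}\pi_v,\qquad \varphi_T(S)=\mathbb E\big[u_T^-(S(a))/a\big],$$
where $a$ is uniform on $[p,2p]$.

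**Algorithm 1: DP-Sample$(h,\pi,E)$**

1. Set $T=E$. While some $v$ has a Monte Carlo estimate of $\mathrm{drop}(v,T)$ above $3\kappa/4$, add $v$ to $T$.
2. Draw independent pairs $(a_r,W_r)$, with $a_r$ uniform on $[p,2p]$ and $W_r\sim V(a_r)$. Let $\hat\varphi_T(S)$ be the average of $u_T^-(S\cap W_r)/a_r$. Let $\mu_T(S)\propto q^{|S|}e^{\lambda\hat\varphi_T(S)}$.
3. Draw $S$ from $\mu_T$ by running Glauber dynamics for time $(L/4)\lceil\log_2(4e^{\Lambda n}/\delta)\rceil$. Return $S$ with probability $\exp(\lambda\hat\varphi_\emptyset(S)-\lambda\hat\varphi_T(S)-\Lambda|T|)$. Otherwise repeat this step.

A call is *accurate* if all estimates in Step 1 are within $\kappa/4$, and $|\hat\varphi_{T'}(S)-\varphi_{T'}(S)|\le\kappa/n$ for all $S,T'$. By Hoeffding's inequality, a fixed number $\mathrm{poly}(n,L,\log(1/\delta))$ of samples makes a call accurate with probability at least $1-\delta/2$.

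The main routine works with
$$g(S)=\min\Big\{k,\ \min_{B\subseteq S}\big(Q(B)+|S\setminus B|\big)\Big\}.$$
Apply Lemma 2 to $Q-|\cdot|$. It shows that $g\le Q$ is monotone submodular, has marginals at most 1, and has no larger sensitivity than $Q$. It also shows that $g(v|S)=1$ whenever $|S|<k$ and $Q(v|S)\ge1$.

**Algorithm 2: DP-Threshold$(Q,k,\alpha,\varepsilon)$**

1. Abort with probability $1/L$. (Aborting returns $\emptyset$.) Set $H_i=\emptyset$ for $i\le0$.
2. For $j=1,\dots,N$:
   - (a) Set $g_j=\frac1\ell\sum_{i=j-\ell}^{j-1}g(\cdot|H_{i-1})$ and $\tau_j=1+\alpha(1-j/N)$. Draw prices $\pi_{j,v}=\tau_j-Z_{j,v}/L$, with independent standard exponentials $Z_{j,v}$.
   - (b) If $j\le\ell$, set $S_j=\emptyset$. Otherwise let $S_j$ be the union of $K$ calls of DP-Sample$(g_j,\pi_j,\bigcup_{i<j}E_i)$. Set $H_j=H_{j-1}\cup S_j$.
   - (c) Draw $z_j$ from the exponential distribution of rate $5\Lambda$. Abort unless every nonempty $B\subseteq V\setminus S_j$ satisfies
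   $$g_j(B)-\sum_{v\in B}\pi_{j,v}\le w\max\{|B|,z_j\}\ln(1+z_j).\tag{1}$$
   - (d) Starting from $E_j=\emptyset$, keep adding elements $v\notin S_j\cup E_j$ with $g_j(v|E_j)>\pi_{j,v}+1/L$ until none is left.
3. Return $H_N$ if $|H_N|\le k$, and its first $k$ elements otherwise.

**Theoretical Analysis:** We begin with a mixing criterion. Let $\Psi$ be submodular, let $\mu(S)\propto e^{\Psi(S)}$, and suppose $e^{\Psi(v|\emptyset)}\le y_v\le1$. Glauber dynamics updates each $v$ at rate 1, and includes it with probability
$$P_v(S)=\frac{e^{\Psi(v|S-v)}}{1+e^{\Psi(v|S-v)}}\le y_v.$$
For $u\notin S$, put $\Gamma_u(S)=\Psi(u|\emptyset)-\Psi(u|S)$. Call $U$ *tame* if, for all $S\subseteq U$ and $u\notin S$,
$$\Gamma_u(S)\le\tfrac1{10}\qquad\text{and}\qquad\sum_{v\in S}\big(\Gamma_u(S)-\Gamma_u(S-v)\big)\le\tfrac1{10}.$$

**Lemma 3.** *Let $t_0\ge4\ln(12n)$, and suppose $R(\min(t_0y,1))$ is tame with probability at least $3/4$. Then from any start, after time $jt_0$, the dynamics is within total variation distance $2^{-j}$ of $\mu$.*

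*Proof.* Implement an update of $v$ by drawing a uniform number and including $v$ if the number is at most $P_v(S)$. Also add $v$ to a growing set $U$ if the number is at most $y_v$. The evolution of $U$ does not depend on $S$.

Fix a family $\mathcal A$ of sets. For $S\subseteq U$, let $\phi_t(S,U)=\Pr[S_t\in\mathcal A,\ U_t\text{ tame}]$, starting from $(S,U)$. For $u\in U\setminus S$, let $D^u_t(S,U)=\phi_t(S+u,U)-\phi_t(S,U)$. Let $\mathcal L^u$ be the generator with the updates of $u$ removed. Subtracting the two backward equations gives
$$\partial_tD^u_t=(\mathcal L^u-1)D^u_t-\sum_{v\ne u}\big(P_v(S)-P_v(S+u)\big)\,D^v_t(S+u-v,\,U+v).\tag{2}$$
A term of the sum vanishes unless $U+v$ is tame. Let $b(S,U)$ be the sum of $P_v(S)-P_v(S+u)\ge0$ over the $v\ne u$ for which $U+v$ is tame.

The logarithm of the logistic function is 1-Lipschitz, so
$$P_v(S)-P_v(S+u)\le P_v(S)\big(\Gamma_u(S+v)-\Gamma_u(S-v)\big).$$
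Define $\chi(S,U)=\Gamma_u(S)$ if $U$ is tame, and $\chi=1/10$ otherwise. For tame $U$, the elements $v\in S$ contribute at most $1/10$ to $b$, and at least $-1/10$ to $\mathcal L^u\chi$. Each $v\notin S$ contributes at least as much to $\mathcal L^u\chi$ as to $b$. Hence $b\le\mathcal L^u\chi+1/5$, and this also holds when $U$ is not tame.

Since $0\le\chi\le1/10$, integration by parts along the $\mathcal L^u$-chain yields
$$\int_0^\infty e^{-s/2}\,\mathbb E\,b(S_s,U_s)\,ds\le\tfrac1{10}+\tfrac25=\tfrac12.$$
Let $D^*$ be the supremum of $e^{s/2}|D^u_s(S,U)|$ over $s\le t$ and all $u,S,U$. Duhamel's formula for (2) gives $D^*\le1+D^*/2$. Thus $|D^u_t|\le2e^{-t/2}$.

Now run two copies from arbitrary starts, with the same randomness and $U_0=\emptyset$. Except with probability $ne^{-t_0/2}$, every element is updated by time $t_0/2$. Both states then lie in $U$ and are joined by at most $n$ single-element changes. The set $U_{t_0}$ is stochastically contained in $R(\min(t_0y,1))$. So the two laws at time $t_0$ are at distance at most $1/4+ne^{-t_0/2}+2ne^{-t_0/4}\le1/2$. Iterating proves the lemma. ∎

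**Lemma 4.** *Suppose $h$ has sensitivity $2\sigma$. Then DP-Sample has the following properties.*

*(a) Its output law is pointwise within a factor $e^{\pm2\sigma}$ of a $4\Lambda\sigma$-DP law that does not depend on $E$.*

*(b) Given $T$, its expected running time is $e^{\Lambda|T|}$ times a polynomial.*

*(c) Suppose $E=\emptyset$ and $\mathrm{drop}(v,\emptyset)<\kappa/2$ for all $v$. Then each $v$ with $h(v)\ge\pi_v$ is returned with probability at least $q/4$, and each $v\notin G$ with probability at most $2e^{-L}$.*

*Proof.* Consider an accurate call, so that $\mathrm{drop}(v,T)\le\kappa$ for all $v$. We apply Lemma 3 to the submodular function $\Psi(S)=\lambda\hat\varphi_T(S)+|S|\ln q$, with $t_0=L/4$. For $v\in G$ take $y_v=q$. For $v\notin G$ we have $\varphi_T(v)<-w$, so we may take $y_v=e^{-L}$.

For $v\notin S$, let $\omega(a)=\mathbb E[u_T^-(v)-u_T^-(v|S(a))]$. This is a nondecreasing function with $\omega(0)=0$. Averaging over $a\in[p,2p]$ gives
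$$\varphi_T(v)-\varphi_T(v|S)=\mathbb E\,\omega(a)\le\omega(2p),$$
$$\sum_{z\in S}\big(\varphi_T(v|S-z)-\varphi_T(v|S)\big)=\mathbb E\,a\,\omega'(a)\le2\omega(2p).$$
For $S\subseteq U$, Lemma 2 gives $\omega(2p)\le e_v(U)$, where
$$e_v(U)=\mathbb E\big[h(v|T)-h(v|T\cup U(2p))\big].$$
If $e_v(U)\le2\kappa$ for all $v$, both quantities in the definition of tameness are at most $\lambda(4\kappa+4\kappa)\le1/10$. So $U$ is tame.

The marginals of $e_v$ lie in $[0,2p]$, and $4pt_0q=\theta$. Lemma 1(ii) and Markov's inequality give
$$\Pr[e_v(G(t_0q))>2\kappa]\le e^{(\mathrm{drop}(v,T)-2\kappa)/2p}\le e^{-L/2}.$$
Hence $R(t_0y)$ fails to be tame with probability at most $nt_0e^{-L}+ne^{-L/2}\le1/4$. By Lemma 3, each proposal in Step 3 is within distance $\delta e^{-\Lambda n}/4$ of $\mu_T$.

In every call, $0\le u_\emptyset-u_T\le h(T)\le|T|$. The acceptance probability therefore lies in $[e^{-\Lambda|T|},1]$, which proves (b). In an accurate call, Step 3 is rejection sampling for $\mu_\emptyset$, and its output is within distance $\delta/2$ of $\mu_\emptyset$.

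The output law is thus within distance $\delta$ of $\bar\mu$, the average of $\mu_\emptyset$ over the pairs $(a_r,W_r)$. Each $\mu_\emptyset$ is an exponential mechanism whose score has sensitivity $2\sigma/p$, so $\bar\mu$ is $4\Lambda\sigma$-DP. Since $-2n/p\le\hat\varphi_\emptyset\le0$, every set has $\bar\mu(S)\ge e^{-3\Lambda n}$. The choice of $\delta$ now gives (a).

For (c), an accurate call has $T=\emptyset$. All conditional inclusion probabilities are at most $y_v$, so $S\sim\mu_\emptyset$ is stochastically contained in $R(y)$. In particular, $S$ is tame with probability at least $3/4$. If $h(v)\ge\pi_v$, then $\Psi(v|\emptyset)=\ln q$, and $P_v(S)\ge q/2$ for every tame $S$. Under $\mu_\emptyset$ the two probabilities in (c) are therefore at least $3q/8$ and at most $e^{-L}$. The sampling error changes each by at most $\delta$. ∎

We next show that $T$ is rarely nonempty. If test (1) passes, then $|E_j|\le\lfloor z_j\rfloor$. This is trivial when $z_j\ge n$. Otherwise $w\ln(1+z_j)\le1/L$, and a nonempty $E_j$ with $|E_j|\ge z_j$ would violate (1). Also $\mathbb Ee^{4\Lambda\lfloor z_j\rfloor}\le1+2e^{-\Lambda}$. Hence
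$$\mathbb E\exp\Big(4\Lambda\sum_j|E_j|\Big)\le2.\tag{3}$$

**Lemma 5.** *Fix $j>\ell$ and sets $E,B$. The probability that round $j$ is reached with hint $E$, and that $\mathrm{drop}(B,E)\ge\kappa|B|/2$ in that round, is at most $e^{-4\Lambda|B|}$.*

*Proof.* For $j-\ell\le i<j$, define
$$\psi_i(U)=g(B|H_{i-1}\cup E)-g(B|H_{i-1}\cup E\cup U),\qquad A_i=\{v:g_i(v|E)>\pi_{i,v}+1/L\}.$$
The marginals of $\psi_i$ lie in $[0,1]$. Given the history before round $i$, the set $A_i$ is distributed as $R(x_i)$, where $x_{i,v}=\min\{1,e^{L(g_i(v|E)-\tau_i)-1}\}$. Put $Y_i=\bar\psi_i(x_i/2)$. Lemma 1(i) shows that the running products of $e^{Y_i-\psi_i(A_i)}$, stopped at an abort, form a supermartingale.

Let $\mathcal E$ be the event that round $j$ is reached with hint $E$. On $\mathcal E$ we have $E\supseteq E_i$, so Step (d) gives $A_i\subseteq S_i\cup E$. Therefore
$$\sum_i\psi_i(A_i)\le\sum_i\big(g(B|H_{i-1}\cup E)-g(B|H_i\cup E)\big)\le|B|.$$
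It follows that $\mathbb E[\mathbf 1_{\mathcal E}\,e^{\sum_iY_i}]\le e^{|B|}$.

Given the history before round $j$, the set $G$ is distributed as $R(y)$, where $y_v=\min\{1,e^{L(g_j(v|E)+w-\tau_j)}\}$. Since $g_j(v|E)\le g_i(v|E)$ and $L(\tau_i-\tau_j)\le1$, we have $y\le e^3x_i$.

As a function of $G$, the quantity $\ell\cdot\mathrm{drop}(B,E)=\sum_i\mathbb E\psi_i(G(\theta))$ has marginals in $[0,\ell\theta]=[0,1]$. By Lemma 1(ii), the conditional expectation of its exponential is at most
$$\exp\Big(\sum_i\bar\psi_i(2\theta y)\Big)\le e^{\sum_iY_i}.$$
Markov's inequality bounds the probability in the lemma by $e^{|B|-\ell\kappa|B|/2}\le e^{-4\Lambda|B|}$. ∎

**Lemma 6.** *If $Q$ has sensitivity at most $\sigma=\varepsilon L^{-34}$, then DP-Threshold is $\varepsilon$-DP and runs in expected time $\mathrm{poly}(n,1/\alpha,\log(2+1/\varepsilon))$. If (P) holds, its output satisfies $\mathbb E\,Q(S)\ge(1-10\alpha)k$.*

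*Proof.* **Privacy.** Fix the prices, which are data-independent. Given the previous samples, $g_j$ has sensitivity $2\sigma$. Raising $z_j$ to $z'=z_j+4\sigma/w$ raises the right side of (1) by at least
$$w\max\{1,z'\}\,\frac{z'-z_j}{1+z'}\ge2\sigma.$$
So the infimum of the passing values of $z_j$ has sensitivity $4\sigma/w$. The probability of passing changes by a factor of at most $e^{20L^{10}\sigma}$.

Lemma 4(a) holds for every hint. The probability of any sequence of samples without an abort therefore changes by a factor of at most $e^{\varepsilon_0}$, where
$$\varepsilon_0=NK(4\Lambda+4)\sigma+20NL^{10}\sigma\le5\varepsilon/L^2.$$
The abort probability is at least $1/L$ and changes by at most $\varepsilon_0$. Its ratio is thus at most $1+L\varepsilon_0\le e^\varepsilon$.

**Time.** It suffices to check (1) for $|B|\le\lceil z_j\rceil$, since a larger $B$ is handled by averaging over its $\lceil z_j\rceil$-subsets. The expected number of such sets is $O(n^2)$.

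Suppose an accurate call has hint $E$ and ends Step 1 with $T=E\cup B$, where $B\cap E=\emptyset$. Telescoping over the added elements gives $\mathrm{drop}(B,E)\ge\kappa|B|/2$. By (3) and Lemma 5, this has probability at most
$$\min\{2e^{-4\Lambda|E|},\,e^{-4\Lambda|B|}\}\le2e^{-2\Lambda(|E|+|B|)}.$$
Summing over $E$ and $B$ gives $\mathbb Ee^{\Lambda|T|}\le2(1+e^{-\Lambda})^{2n}+\delta e^{\Lambda n}=O(1)$. Lemma 4(b) gives the time bound.

**Utility.** Let $C_j=\{v:g_j(v)\ge\pi_{j,v}\}$ and $G_j=\{v:g_j(v)\ge\pi_{j,v}-w\}$. With probability at least $1-2/L$, the algorithm does not abort and $C_j\subseteq S_j\subseteq G_j$ for all $j$. To see this, note that (1) holds whenever $C_j\subseteq S_j$. Apart from the initial abort, the possible failures are as follows.

- Some $C_j$ with $j\le\ell$ is nonempty. This has probability at most $n\ell e^{-\alpha L/2}$.
- The hypothesis of Lemma 4(c) fails in some round. By the law of $z_j$ and Lemma 5, this has probability at most $N(n+1)e^{-4\Lambda}$.
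- The samples miss an element of $C_j$ or contain an element outside $G_j$. By Lemma 4(c), this has probability at most $Nn(e^{-L/4}+2Ke^{-L})$.

These bounds sum to less than $1/L$. We may therefore analyze the process that never aborts and replaces $S_j$ by $(S_j\cup C_j)\cap G_j$, at a cost of $2k/L\le\alpha k$ in the expectation of $\min\{Q(S),k\}$. Write $H=H_N$.

No $v$ has $g(v|H)=1$. Such a $v$ would satisfy $g_N(v)=1\ge\pi_{N,v}$ and so belong to $H$. If $|H|<k$, then (P) forces $Q(H)\ge k$. If $|H|\ge k$, the output has value at least $g(H)-(|H|-k)$. It remains to prove $\mathbb E[|H|-g(H)]\le9\alpha k$.

Let $x_{j,v}=e^{L(g_j(v)-\tau_j)}$ be the conditional probability that $v\in C_j$, and put $\Sigma=\mathbb E\sum_{j,v}x_{j,v}$. Since $S_j\subseteq G_j$, we have $\mathbb E|H|\le e^{1/L}\Sigma\le(1+\alpha)\Sigma$. By submodularity,
$$g(S_j|H_{j-1})\ge\sum_{v\in C_j}g\big(v\,|\,H_{j-1}\cup(C_j-v)\big).$$
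Given the past, the event $v\in C_j$ is independent of $C_j-v$. Since also $H_j\supseteq H_{j-1}\cup C_j$, we get
$$\mathbb Eg(H)\ge\mathbb E\sum_{j,v}x_{j,v}\,g(v|H_j).$$

Fix $v$ and omit it from the subscripts. In each round, either $g_j(v)\ge1-\alpha$ or $x_j\le e^{-\alpha L}$. Thus
$$\sum_jx_j(1-g_j(v))\le\alpha\sum_jx_j+Ne^{-\alpha L}.$$
The differences $g_j(v)-g(v|H_j)$ are nonnegative. They sum to at most $\ell+1$, because $g_j(v)\le g(v|H_{j-\ell-1})$. Moreover $x_j\le e^{\alpha/\ell}x_{j-1}$, so $\max_jx_j\le x_1+(e^{\alpha/\ell}-1)\sum_jx_j$. Consequently
$$\sum_jx_j\big(g_j(v)-g(v|H_j)\big)\le2\alpha\sum_jx_j+(\ell+1)e^{-\alpha L/2}.$$
Summing over $v$ gives $\mathbb Eg(H)\ge(1-3\alpha)\Sigma-\alpha$. As $g\le k$, we have $\Sigma\le2k$. Hence $\mathbb E[|H|-g(H)]\le4\alpha\Sigma+\alpha\le9\alpha k$. ∎

### 4.2 The DP-Balance Algorithm

**Algorithm Description:** Given a guess $c$ of $F(OPT)$, let $h_i=\min\{f_i/c,1\}$. We raise all the $\bar h_i$ together, giving more weight to the objectives that lag. The weights are never released. They are stable enough to be part of the private function $Q$, which avoids paying for $d$ separate estimates.

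Let $\alpha\le1/10$ and $0<\rho\le1/\alpha$. Set
$$\beta=\frac{\ln(2d)}{\alpha},\qquad\gamma=\frac{\alpha^2}{\beta},\qquad I=\lfloor\rho/\gamma\rfloor,\qquad\zeta=\frac{\alpha\gamma}{3k}.$$
Let $V'$ consist of $Ik+1$ copies of each element, and evaluate $h_i$ on copies through the underlying elements. For $A\subseteq V'$, let $x(A)_v=1-(1-\gamma)^{j}$, where $j$ is the number of copies of $v$ in $A$. Then $\bar h_i(x(A))=\mathbb Eh_i(A(\gamma))$.

Draw polynomially many data-independent sets $W_r\sim V'(\gamma)$, and let $\hat h_i(A)$ be the average of $h_i(A\cap W_r)$. This function is monotone submodular with sensitivity $\Delta/c$. By Hoeffding's inequality, with probability at least $1-\alpha$,
$$|\hat h_i(A)-\bar h_i(x(A))|\le\zeta\quad\text{for all }i\text{ and }A.\tag{4}$$

**Algorithm 3: DP-Balance$(c,\rho,\alpha,\varepsilon)$**

1. Set $A=\emptyset$.
2. Repeat $I$ times:
   - (a) Let $\omega_i\propto e^{-\beta\hat h_i(A)}$ with $\sum_i\omega_i=1$, and let $r=1-\sum_i\omega_i\hat h_i(A)$.
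   - (b) Define $\mathrm{gain}(S)=\sum_i\omega_i\min\{\hat h_i(S|A),2\gamma/\alpha\}$ and $Q=k\cdot\mathrm{gain}/(\gamma\max\{r-3\alpha,\alpha\})$.
   - (c) Add the output of DP-Threshold$(Q,k,\alpha/10,\varepsilon/I)$ to $A$.
3. Return $x=x(A)$.

**Theoretical Analysis:**

**Lemma 7.** *There is an absolute constant $C$ with the following property. If $c\ge(k\Delta/\varepsilon)(\ln(2nd)/\alpha)^C$, then DP-Balance is $\varepsilon$-DP, runs in expected polynomial time, and returns $x$ with $\|x\|_1\le\rho k$. If also $c\le F(OPT)$, then*
$$\mathbb E\min_i\bar h_i(x)\ge1-e^{-\rho}-8\alpha.$$

*Proof.* Fix $A$ and pass to a neighboring dataset. The vector $\omega$ moves by at most $2\beta\Delta/c$ in $\ell_1$. So $\mathrm{gain}$ moves by at most $3\Delta/c$, and $r$ by at most $(1+2\beta)\Delta/c$. Since $\mathrm{gain}\le2\gamma/\alpha$, the sensitivity of $Q$ is at most $9k\beta\Delta/(c\alpha^3)$. For large $C$ this is at most $(\varepsilon/I)L^{-34}$, where $L$ is the parameter for $V'$ and $\alpha/10$. Lemma 6 and composition give privacy and the running time. Also $\|x\|_1\le\gamma Ik\le\rho k$.

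Assume (4) and $c\le F(OPT)$. We verify (P) when $r\ge4\alpha$. Let $|S|<k$ and $Q(S)<k$. Then $\mathrm{gain}(S)<\gamma$, so the objectives with $\hat h_i(S|A)\ge\gamma/\alpha$ have total weight less than $\alpha$.

For each $v\in OPT$, choose a copy $v'\notin A\cup S$. Consider an objective with $\hat h_i(S|A)<\gamma/\alpha$. We have $\hat h_i(v'|A\cup S)\le\gamma+2\zeta\le\gamma/\alpha$, so adding $v'$ does not exceed the cap in $\mathrm{gain}$. Submodularity, $h_i(OPT)=1$ and (4) give
$$\sum_{v\in OPT}\hat h_i(v'|A\cup S)\ge\gamma\big(1-\hat h_i(A\cup S)\big)-3k\zeta\ge\gamma\big(1-\hat h_i(A)-2\alpha\big).$$
Weighting by $\omega$ yields $\sum_{v}\mathrm{gain}(v'|S)\ge\gamma(r-3\alpha)$. So some $v'$ has $Q(v'|S)\ge1$, which is (P).

By Lemma 6, the selected set satisfies $\mathbb E\,\mathrm{gain}(S)\ge\gamma(r-4\alpha)$. This bound is trivial when $r<4\alpha$.

Now let $\Phi(A)=-\beta^{-1}\ln\sum_ie^{-\beta\hat h_i(A)}$. Then $\Phi(\emptyset)\ge-\alpha$ and $\Phi\le\min_i\hat h_i$. The entropy of $\omega$ is at most $\ln d$, so $r\ge1-\Phi(A)-\alpha$. Each capped gain is at most $2\alpha/\beta$, and hence
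$$\Phi(A\cup S)-\Phi(A)\ge\frac1\beta\sum_i\omega_i\big(1-e^{-\beta\hat h_i(S|A)}\big)\ge(1-\alpha)\,\mathrm{gain}(S).$$
The expected increase of $\Phi$ is therefore at least $\gamma(1-6\alpha-\Phi(A))$. After $I$ steps, $\mathbb E\Phi\ge1-6\alpha-e^{-\gamma I}\ge1-e^{-\rho}-6\alpha-\gamma$. Passing from $\hat h_i$ to $\bar h_i$ costs $\zeta$, and $\gamma+\zeta\le\alpha$. The possible failure of (4) costs at most another $\alpha$. ∎

### 4.3 The DP-Repair Algorithm

**Algorithm Description:** Let $d\le k$. We round $x$ independently and then raise each deficient objective greedily to a target $b^*$. The quantity $M=\min_i\max_vf_i(v)$ has sensitivity $\Delta$ and satisfies $M\le F(OPT)\le kM$, so it provides the guesses. Put $c_0=(k\Delta/\varepsilon)(\ln(2nd/\eta)/\alpha)^{C_1}$ for a large absolute constant $C_1$.

**Algorithm 4: DP-Repair$(\alpha,\rho,b^*)$**

1. Set $\hat M=M+\mathrm{Lap}(3\Delta/\varepsilon)$. The guesses are the values $c=2k\hat M(1-\alpha)^j$, for $0\le j\le\lceil\ln(4k)/\alpha\rceil$, that are at least $c_0$.
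2. Run $\lceil(2/\alpha)\ln(3/\eta)\rceil$ trials for each guess. Let $P$ be the largest possible total number of trials, and set $\varepsilon'=\varepsilon/(6P)$. A trial proceeds as follows.
   - (a) Compute $x=$ DP-Balance$(c,\rho,\alpha,\varepsilon')$. Draw $R\sim R(x)$ and set $S=R$.
   - (b) For $i=1,\dots,d$: while a Laplace estimate of $h_i(S)$ is below $b^*$, take a *step*. A step adds an element chosen by the exponential mechanism with score $h_i(S+v)$. Each mechanism has budget $\varepsilon'/(3k)$.
   - (c) Return $\emptyset$ as soon as $|R|$ plus the number of steps begun exceeds $k$. Otherwise return $S$.
3. Select among $\emptyset$ and the outputs of the trials, using the exponential mechanism with score $F$ and budget $\varepsilon/3$.

**Theoretical Analysis:** The next lemma says that an objective which is rounded badly almost always has an element of large marginal value.

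**Lemma 8.** *Let $h$ be normalized, monotone and submodular. Let $t\in(0,1]$, $\tau>0$ and $b<a\le(1-t/2)\bar h(x)$. With probability at least $1-e^{-t(a-b)/\tau}$ over $R\sim R(x)$, every $S\supseteq R$ with $h(S)<b$ has an element $v$ with $h(v|S)>\tau$.*

*Proof.* Let $\psi(R)=\max_B\big(h(R\cup B)/\tau-|B|\big)$. Its marginals lie in $[0,1]$, and $\psi\ge h/\tau$. Hence $\bar\psi((1-t/2)x)\ge a/\tau$. By Lemma 1(i) and Markov's inequality, $\Pr[\psi(R)<b/\tau]\le e^{-t(a-b)/\tau}$.

Suppose $S\supseteq R$ has $h(S)<b$ and all marginals at most $\tau$. Then $h(R\cup B)\le h(S)+\tau|B|$ for every $B$, so $\psi(R)<b/\tau$. ∎

**Theorem 1.** *Let $f_1,\dots,f_d$ be normalized monotone submodular functions of sensitivity $\Delta$. Let $\varepsilon>0$ and $\alpha,\nu,\eta\in(0,1/2]$. With suitable parameters, DP-Repair is $\varepsilon$-DP, runs in expected polynomial time, and returns at most $k$ elements. With probability at least $1-\eta$, its output satisfies the following.*

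*(a) If $k\ge C_0d\alpha^{-2}\ln(1/\alpha)$, then*
$$F(S)\ge\Big(1-\frac1e-\alpha\Big)F(OPT)-\frac{k\Delta}{\varepsilon}\Big(\frac{\log(nd/\eta)}{\alpha}\Big)^{O(1)}.$$

*(b) If $d\le(1-\nu)k$, then*
$$F(S)\ge\Omega\Big(\frac{\nu}{\log(1/\nu)}\Big)F(OPT)-\frac{k\Delta}{\varepsilon}\Big(\frac{\log(nd/\eta)}{\nu}\Big)^{O(1)}.$$

*Proof.* In Step 2(b), a trial makes at most $k$ selections and $k+d\le2k$ estimates. Since $c\ge c_0$, Lemma 7 applies with budget $\varepsilon'$. Each trial is therefore $2\varepsilon'$-DP, and the total budget is $\varepsilon$.

We take the additive error to be $2c_0$, so we may assume $F(OPT)>2c_0$. Then $M\ge2c_0/k$, and $\hat M\in[M/2,2M]$ with probability at least $1-\eta/3$. In that case some guess lies in $[(1-\alpha)F(OPT),F(OPT)]$. Fix this guess.

We will show that each of its trials succeeds with probability at least $\alpha/2$. Some trial then succeeds with probability at least $1-\eta/3$. Step 3 loses at most $c_0$ with probability at least $1-\eta/3$.

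With probability at least $0.99$, all mechanisms in Step 2(b) of a trial err by at most
$$e_0=O\big(k\Delta\log(n)/(c\varepsilon')\big).$$
Taking $C_1$ large makes $e_0$ as small as is required below. Write $Y=\min_i\bar h_i(x)$. Since $Y\in[0,1]$, we have $\Pr[Y\ge\mathbb EY-\alpha]\ge\alpha$.

*Part (a).* We prove the ratio $1-1/e-16\alpha$ for $\alpha\le1/32$; rescaling $\alpha$ gives the statement. Take $\rho=1-2\alpha$, $a=1-1/e-12\alpha$ and $b^*=a-2\alpha$. By Lemma 7, with probability at least $\alpha$ we have $Y\ge1-1/e-11\alpha$, and so $a\le(1-\alpha/2)Y$. Condition on such an $x$.

Let $s_0=\lceil\log_2(1/\alpha)\rceil$ and $\delta_s=2^s\alpha$ for $0\le s<s_0$. Let $J_{i,s}$ be the least $j\ge1$ such that every $S\supseteq R$ with $a-h_i(S)>\delta_s$ has a marginal above $\delta_s/j$. Lemma 8 with $t=\alpha$ gives $\Pr[J_{i,s}>j]\le e^{-\alpha j}$, so $\mathbb EJ_{i,s}\le2/\alpha$.

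Put $J^*=\lceil\ln(100ds_0)/\alpha\rceil$, and require $e_0\le\alpha/(2J^*)$. By Markov's inequality, a union bound and Chebyshev's inequality, respectively, the following hold together with probability at least $0.8$:
$$\sum_{i,s}J_{i,s}\le\frac{20ds_0}{\alpha},\qquad\max_{i,s}J_{i,s}\le J^*,\qquad|R|\le(1-\alpha)k.$$

A step for objective $i$ begins only when its deficit $a-h_i(S)$ exceeds $\alpha$. The deficit then lies in some interval $(\delta_s,2\delta_s]$, and the step gains at least $\delta_s/(2J_{i,s})$. So at most $2J_{i,s}$ steps begin in that interval.

The total number of steps is at most $40ds_0/\alpha$, which is at most $\alpha k$ for large $C_0$. The trial therefore stays within its budget of $k$ elements, and it ends with $h_i(S)\ge a-3\alpha$ for all $i$. This gives $F(S)\ge(1-1/e-16\alpha)F(OPT)$.

*Part (b).* Take
$$\rho=\frac\nu4,\qquad\alpha=\frac{\nu}{200},\qquad a=\frac{\nu}{16},\qquad b=\frac{a}{1+2\ln(8/\nu)},\qquad b^*=\frac{2b}{3}.$$
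By Lemma 7, $Y\ge\nu/8=2a$ with probability at least $\alpha$. Condition on such an $x$.

Let $J_i$ be the least $j\ge1$ such that every $S\supseteq R$ with $h_i(S)<b$ has a marginal above $2b/j$. Lemma 8 with $t=1$ gives $\Pr[J_i>j]\le(\nu/8)^j$. Therefore
$$\mathbb E\Big[|R|+\sum_i(J_i-1)\Big]\le\frac{\nu k}{4}+\frac{\nu d}{7}<0.4\,\nu k.$$
With probability at least $0.6$, we have $|R|+\sum_iJ_i\le\nu k+d\le k$. With probability at least $0.99$, every $J_i$ is at most $J^*=\lceil\ln(100d)\rceil$.

Require $e_0\le b/(3J^*)$. A step for objective $i$ then begins only when $h_i(S)<b$, and it gains more than $b/J_i$. So there are at most $J_i$ such steps. The trial stays within its budget and ends with $h_i(S)\ge b/3=\Omega(\nu/\log(1/\nu))$ for all $i$. ∎

The expected running time is polynomial in $n$, $d$, $1/\alpha$, $\log(1/\eta)$ and $\log(2+1/\varepsilon)$, with $1/\nu$ in place of $1/\alpha$ in part (b).

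For a worst-case time bound, replace DP-Threshold by $k$ greedy selections with the exponential mechanism. If $Q$ has sensitivity $O(\alpha\varepsilon/(k\log(n/\alpha)))$, then with probability $1-\alpha$ every selection errs by at most $\alpha$. By (P), the output then has value at least $(1-\alpha)k$. All our ratios are unchanged, and the error bounds are multiplied by $k$.

### 4.4 The DP-Union Algorithm

**Algorithm Description:** Now let $d$ be arbitrary. As in [1], we assume a public bound $c_{\max}\ge F(OPT)$. For $\alpha\le1/2$, set
$$\alpha'=\alpha^2/90,\qquad\rho=\ln(1/\alpha'),\qquad s=\lceil\ln(10d)/\ln(1/\alpha)\rceil.$$
The guesses are the values $c_{\max}(1-\alpha)^j\ge\Delta/\varepsilon$, for $j\ge0$. Each guess receives $\lceil3\ln(2/\eta)\rceil$ trials, and all trials share a budget of $\varepsilon/2$ equally. We skip the guesses that are too small for Lemma 7 at this budget.

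A trial computes $x$ by DP-Balance with parameters $\rho$ and $\alpha'$. It returns the union of $s$ independent copies of $R(x)$, or $\emptyset$ if this union has more than $2s\rho k$ elements. Finally, the exponential mechanism with score $F$ and budget $\varepsilon/2$ selects among $\emptyset$ and the outputs of the trials.

**Theoretical Analysis:**

**Theorem 2.** *For every $d$, DP-Union is $\varepsilon$-DP, runs in expected polynomial time, and returns at most $18k\ln(10d/\alpha)$ elements. With probability at least $1-\eta$,*
$$F(S)\ge(1-2\alpha)F(OPT)-\frac{k\Delta}{\varepsilon}\log\Big(2+\frac{\varepsilon c_{\max}}{\Delta}\Big)\Big(\frac{\log(nd/\eta)}{\alpha}\Big)^{O(1)}.$$

*Proof.* Privacy and the running time follow from Lemma 7. Since $\rho\le9\ln(1/\alpha)$, we have $2s\rho\le18\ln(10d/\alpha)$.

If $F(OPT)$ is below the additive term, there is nothing to prove. Otherwise some guess in $[(1-\alpha)F(OPT),F(OPT)]$ is not skipped. For this guess, Lemma 7 gives $\mathbb E[1-\min_i\bar h_i(x)]\le9\alpha'=\alpha^2/10$. So with probability at least $0.9$, all $\bar h_i(x)$ are at least $1-\alpha^2$.

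Each copy of $R(x)$ then has $h_i<1-\alpha$ with probability at most $\alpha$. The union fails some objective with probability at most $d\alpha^s\le0.1$, and it is too large with probability at most $1/2$. A trial thus attains $(1-\alpha)^2F(OPT)$ with probability at least $1/3$, and some trial does so with probability at least $1-\eta/2$. With probability at least $1-\eta/2$, the loss in the final selection is covered by the additive term. ∎

### 4.5 Optimality

**Additive Error:** The packing argument of [6] applies to every constant ratio $r>0$. Let $\varepsilon\le1$. Suppose an $\varepsilon$-DP algorithm returns at most $s\ge k$ elements, and that $F(S)\ge rF(OPT)-\xi$ with probability at least $1/2$.

Let the tuples be elements of $V$, and let each $f_i(S)$ count the tuples that lie in $S$. For a $k$-set $B$, take the dataset with $t=\lfloor r\ln(n/s)/(4\varepsilon)\rfloor$ copies of each element of $B$. If $\xi\le rtk/2$, then $|S\cap B|\ge rk/2$ with probability at least $1/2$.

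By group privacy, this event has probability at least $\frac12(s/n)^{rk/4}$ on any fixed dataset of the same size. Averaged over $B$, however, its probability is at most $(2es/(rn))^{rk/2}$. These bounds conflict once $n/s$ is large. Hence $\xi=\Omega(k\log(n/s)/\varepsilon)$.

**Number of Objectives:** Krause et al. [2] encode a hitting set instance with $d_0$ sets by $d_0$ objectives, so that $F(OPT)>0$ exactly when a hitting set of size $k$ exists. Add $\lceil d_0/\nu\rceil$ new elements, each required by its own new objective, and raise $k$ by the same number. The new instance has $d\le(1+\nu)k$. Its objectives are data-independent and can be scaled to exceed the additive error. So, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, Theorem 1(b) cannot be extended to $d\le(1+\nu)k$ for any fixed $\nu>0$.

## 5 Conclusion

Under pure DP, MOSM admits the ratio $1-1/e-\alpha$ for a number of objectives linear in $k$. The additive error is within polylogarithmic factors of the lower bound for a single objective. The same fractional solution gives a constant ratio for all $d\le(1-\nu)k$, and a bicriteria guarantee for every $d$.

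It remains open whether this error can be achieved in worst-case polynomial time, and how far the logarithmic factors can be reduced. It is also open whether the private condition $d=O(\alpha^2k/\log(1/\alpha))$ can be relaxed to $d=O(\alpha k)$.
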